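# 2D-RoPE Copies Far Beyond Its Training Length: The First Token Sets the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

While one-layer Transformers with 2D-RoPE provably copy strings longer than their training data, it has not been known where this ability ends. Wen, Zhang, Chen and Lyu (2026) showed that, in dimension $d$ and with training length $L>d^4$, global minimizers of the loss under a large $\ell_\infty$ bound $M$ copy all binary strings of length up to $L^{\sqrt d/2}$. We determine the true horizon. When $L\to\infty$ and $\log^3L=o(d)$, it is

$$\min\big\{L,\sqrt{d\log L}\big\}^{(1+o(1))\,d/8}$$

with high probability, for every minimizer and all large $M$. For polynomial $L$, this replaces the guarantee $d^{O(\sqrt d)}$ by the sharp value $d^{(1/16+o(1))d}$. A non-asymptotic lower bound already gives an exponential horizon at constant training length. We also show that only the first output token is responsible for the limit. All later tokens are copied up to length $M^{d/4-o(1)}$, and this exponent is optimal. Our results on minimizers do not need the earlier assumption that prompt tokens have zero value vectors.

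## 1 Introduction

Exact copying is a simple task that language models often get wrong. Wen et al. (2026) documented this failure and proposed 2D-RoPE as a remedy. Their encoding gives every token a row and a column, so that the token to be copied sits directly above the current position. Their main theorem concerns a one-layer model with random rotary frequencies, trained on binary strings of length at most $L$. Suppose that $L>d^4$, that $d>\log^3L$ is large, and that prompt tokens have zero values. Then, with probability at least $1-3/d$, global minimizers under a sufficiently large $\ell_\infty$ constraint copy every string of length at most $L^{\sqrt d/2}$.

This leaves two questions open. How far do these minimizers actually copy? And does a larger norm bound let them copy further?

**Understanding Where Copying Stops.** The answers depend on which token is being produced. In the middle of a string, the correct source position has competitors on both sides. Turning the query away from a competitor on the right turns it towards the mirror image on the left. The minimizer therefore keeps queries and keys in phase, and the correct position stays on top at extremely long distances.

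The first bit has competing bits only on its right. Here the minimizer gains training margin by turning a few coordinate pairs of the query through a right angle. Some distant position then outscores the correct one, and increasing the norm cannot repair the error.

**Our Method: Reduction to a Linear Program.** We show that the column scores used for the first token converge to solutions of an explicit random linear program. We then count the coordinate pairs that its solutions turn. This count determines how long it takes for a better-scoring position to appear.

Our contributions are as follows.

- We prove a non-asymptotic guarantee that gives horizon $e^{\Omega(d)}$ at constant training length and $d^{\Omega(d)}$ under the hypotheses of Wen et al. (Section 3.2).
- We show that all tokens after the first are copied up to length $M^{d/4}/\log^2M$, whereas no model in their parameter class exceeds $O_d(M^{d/4})$ (Section 3.3).
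- We determine the logarithm of the horizon, including its leading constant (Section 3.4). This is our main result.

## 2 Related Works

**Positional Encoding and Copying.** RoPE is due to Su et al. (2024). Barbero et al. (2025) construct rotary heads that attend at a fixed offset, and Jerad et al. (2026) study the range of such heads at finite precision. Guo et al. (2026) construct small two-layer Transformers that copy all strings up to a chosen length. These constructions show what can be represented. We study the parameters selected by the loss.

**Length Generalization.** Chen et al. (2025) and Izzo et al. (2025) bound the training length needed to control behavior on longer inputs, for various model classes. We fix the training length and locate the first failure.

**Norm-Constrained Minimizers.** The link between weak regularization and maximum margin is well established for homogeneous networks (Wei et al., 2019) and for attention (Tarzanagh et al., 2023). Here the overall margin does not determine the horizon. The first token contributes an exponentially small part of the excess loss, so we need a second, finer margin problem.

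**Comparison with Wen et al. (2026).** To our knowledge, their theorem is the best previous guarantee in this setting, and no upper bound independent of $M$ was known. We use three ideas from their proof: comparing a minimizer with a hand-built model, averaging over training offsets to isolate the row score, and bounding each rotary block by $\max\{|\cos|,|\sin|\}$. Our non-asymptotic theorem refines this scheme. The other two theorems rest on identifying the limiting column scores of the minimizers.

**Comparison with Singh et al. (2026).** For fixed-offset retrieval, Singh et al. observe that a rotary score reaches its largest possible value at the target only if all phases are aligned. They support approximate alignment of trained heads experimentally. We prove when loss minimization forces alignment in the copy task, when it destroys alignment, and at what length the resulting error appears.

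## 3 How Far Global Minimizers Copy

### 3.1 Setup

We use the setting of the global-minimum theorem of Wen et al.

**Binary Copy.** Fix $a\ge1$ and $b=a+2$. The vocabulary consists of the two bits and distinct *prompt tokens* $\mathtt A_1,\dots,\mathtt A_a,\mathtt B_1,\dots,\mathtt B_b$. A *context* $(s,i)$ is a binary string $s$ with an index $1\le i\le|s|$. Its label is $s_i$ and its input is

$$(\mathtt A_1,\dots,\mathtt A_a,\ s,\ \mathtt B_1,\dots,\mathtt B_b,\ s_1,\dots,s_{i-1}).$$

The line break $\mathtt B_1$ ends the first row. Since $b=a+2$, the last input token lies in the same column as the source bit $s_i$.

**Architecture.** Let $d=4m\ge a+b+2$. Embeddings are one-hot, so the parameter $\theta$ assigns free vectors $\mathbf q_{\mathtt C},\mathbf k_{\mathtt C}\in\mathbb R^d$ and $\mathbf v_{\mathtt C}\in\mathbb R^2$ to each token $\mathtt C$. Let $c$ be the last input token. A token $\mathtt C$ at column offset $t$ and row offset $r\in\{-1,0\}$ from it has attention logit $\mathbf q_c^\top\mathbf R_{t,r}\mathbf k_{\mathtt C}$. Here $\mathbf R_{t,r}$ rotates the $j$-th coordinate pair by $t\beta_j$ for $j\le m$, and by $r\beta_j$ for $m<j\le2m$. The frequencies $\beta_j$ are independent and uniform on $[0,2\pi]$.

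The softmax average of the values gives two output logits. The prediction is *correct* if the logit of $s_i$ is strictly larger.

**Training.** Let $\mathcal D$ be any distribution whose support is the set of all nonempty binary strings of length at most $L$. The loss $\mathcal L(\theta)$ is the cross-entropy averaged over contexts with weights $p_{s,i}=\mathcal D(s)/|s|$.

A *minimizer* $\theta^*$ is a global minimizer of $\mathcal L$ subject to $\|\theta\|_\infty\le M$. Wen et al. also impose $\mathbf v_{\mathtt C}=0$ for prompt tokens. Our results on minimizers hold with or without this constraint. "For all large $M$" means for all $M$ above a threshold that depends on $\beta$, $\mathcal D$ and $a$, but not on the minimizer.

**Horizons.** Let $N(\theta)$ be the largest $n$ such that $\theta$ is correct on every context with $|s|\le n$. Define $N'(\theta)$ in the same way, using only contexts with $i\ge2$.

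### 3.2 Short Training Strings Give Very Long Horizons

Our first result applies at finite $d$ and $L$. Put

$$\rho=\min\big\{L,\sqrt{d/\log(dL)}\big\}.$$

**Theorem 3.1.** *If $\rho\ge2000$, then with probability at least $1-2/d$, for all large $M$, every minimizer satisfies*

$$N(\theta^*)\ge\big\lfloor(\rho/250)^{d/8}\big\rfloor.$$

Thus the fixed training length $L=2000$ gives a horizon exponential in $d$. If $L>d^4$ and $d>\log^3L$, then $\rho\ge0.89\,d^{1/3}$, and the horizon is at least $d^{(1/24-o(1))d}$. In that range, the earlier bound $L^{\sqrt d/2}$ never exceeds $\exp(d^{5/6}/2)$. The proof is in Appendix B. We have not optimized the numerical constants.

### 3.3 Later Tokens Are Copied Almost up to Capacity

After the first token, the horizon grows with the norm bound at essentially the best possible rate.

**Theorem 3.2.** *There is an absolute constant $C_0$ such that the following holds. If $\rho\ge2000$, then with probability at least $1-C_0(L^{-1}+d^{-1/6})$, for all large $M$, every minimizer satisfies*

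$$\big\lfloor M^{d/4}/\log^2M\big\rfloor\ \le\ N'(\theta^*)\ \le\ 4\big\lceil8M\sqrt d\,\big\rceil^{d/4}.$$

*The upper bound also holds, for any frequencies, for every $\theta$ with $\|\theta\|_\infty\le M$ and zero prompt values.*

In particular, one can prepend a dummy bit to the source string and supply that bit as the first output. The same minimizer then copies up to length $M^{d/4-o(1)}$, without retraining. The proof is in Appendix C.

### 3.4 The First Token Determines the Horizon

We now state the main theorem. Put

$$\ell=\min\big\{L,\sqrt{d\log L}\big\}.$$

**Theorem 3.3.** *Let $d,L\to\infty$ with $\log^3L=o(d)$, and fix $\epsilon\in(0,1)$. With probability $1-o(1)$, for all large $M$, every minimizer satisfies*

$$\ell^{(1-\epsilon)d/8}\ \le\ N(\theta^*)\ \le\ \ell^{(1+\epsilon)d/8}.$$

*The upper bound is witnessed by an error on the first bit of a string $01\cdots1$.*

For $L\le\sqrt d$, the horizon is $L^{(1/8+o(1))d}$. For $\sqrt d\le L\le d^{O(1)}$, it is $d^{(1/16+o(1))d}$. It stays bounded as $M\to\infty$, although Theorem 3.2 shows that $N'(\theta^*)$ diverges.

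**Proof Sketch.** We first show that minimizers suppress the prompt and the output row, so only source bits compete with the target. Symmetry between offsets $t$ and $-t$ then fixes the column keys, and the first query is left to solve a linear program with constraints at positive offsets only. Every solution turns a fraction $\ell^{-1+o(1)}$ of the $m$ column blocks. A distant offset beats the target once its phases come within mean squared distance $\ell^{-1+o(1)}$ of the best phases. This region of the torus has volume $\ell^{-(1+o(1))m/2}$, and the waiting time is about its reciprocal. The full proof is in Appendix D.

## 4 Conclusion

We determined the copying horizon of norm-constrained 2D-RoPE minimizers to leading order in the exponent. The limit comes from the one-sided competition at the first bit. The other bits are copied almost as far as the architecture allows.

Several questions remain. (i) As in Wen et al., the threshold on $M$ is not quantified, and the results concern global minimizers rather than training dynamics. (ii) We treat only the aligned template $b=a+2$. (iii) The sharp exponent is open when $\log^3L$ is comparable to $d$ or larger, although Theorem 3.1 applies until $\log L$ is a small constant multiple of $d$.

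## Appendix A. Preliminaries

**Scores.** Read each coordinate pair of $\mathbf q_{\mathtt C}$ and $\mathbf k_{\mathtt C}$ as a complex number, and divide it by $M(1+\mathrm i)$. The norm constraint says exactly that the resulting numbers $q_{\mathtt C,j},k_{\mathtt C,j}$ lie in

$$\Diamond=\{u+\mathrm iv:|u|+|v|\le1\}.$$

This is the convex hull of $\{\pm1,\pm\mathrm i\}$, so it is closed under products and conjugation. For $w\in\Diamond^m$, define

$$F_w(t)=\sum_{j\le m}\operatorname{Re}(w_je^{\mathrm it\beta_j}),\qquad H(t)=\sum_{j\le m}\big(1-\max\{|\cos t\beta_j|,|\sin t\beta_j|\}\big).$$

Then

$$F_w(t)\le m-H(t)\le m.\tag{1}$$

The query token $c$ is $0$, $1$ or $\star:=\mathtt B_b$, and $c=\star$ exactly when $i=1$. Put $\mu=2M^2$, $w_{c\mathtt C}=(\bar q_{c,j}k_{\mathtt C,j})_{j\le m}$ and $F_{c\mathtt C}=F_{w_{c\mathtt C}}$. An attention logit is $\mu$ times the *score*

$$S=F_{c\mathtt C}(t)+G_{c\mathtt C}(r),\qquad G_{c\mathtt C}(r)=\sum_{j>m}\operatorname{Re}(\bar q_{c,j}k_{\mathtt C,j}e^{\mathrm ir\beta_j}).$$

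**Positions.** The *target* is the source position of $s_i$, at offset $(t,r)=(0,-1)$. All other positions are *distractors*. Prompt tokens and positions in the second row are called *auxiliary*. For a bit $y$, write

$$T_{cy}=F_{cy}(0)+G_{cy}(-1),\qquad T_c=\max_yT_{cy},\qquad\Delta_c=G_{c0}(-1)-G_{c1}(-1).$$

Flipping $s_i$ turns a context into its *twin*, which has the same query and the same distractors.

**Loss.** Let $\nu_{\mathtt C}=(\mathbf v_{\mathtt C,0}-\mathbf v_{\mathtt C,1})/(2M)\in[-1,1]$. If position $l$ holds token $\mathtt C_l$ and has attention weight $\alpha_l$, set

$$\xi(s,i)=\sum_l\alpha_l\big(1-(-1)^{s_i}\nu_{\mathtt C_l}\big),\qquad\bar\xi=\sum_{s,i}p_{s,i}\,\xi(s,i).\tag{2}$$

All terms are nonnegative. For each distractor, the factor in parentheses is at least $1$ in a context or in its twin. The prediction is correct exactly when $\xi(s,i)<1$, and

$$\mathcal L=\sum_{s,i}p_{s,i}\,g\big(2M\xi(s,i)\big),\qquad g(x)=\log(1+e^{x-2M}).$$

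**Frequencies.** Write $[n]=\{1,\dots,n\}$ and $n_0=\lfloor(L-1)/2\rfloor$. Define

$$X_t=\sum_{j\le m}\cos t\beta_j,\qquad X^*=\max_{t\in[L-1]}X_t,\qquad\gamma=m-X^*,$$

$$\kappa=\sum_{j\le m}\Big|\frac1{n_0}\sum_{l=1}^{n_0}e^{\mathrm il\beta_j}\Big|^2,\qquad D=X^*+\kappa.$$

Let $t^*\in[L-1]$ attain $X^*$.

**Lemma A.1.** *For $w\in\Diamond^m$, any $L-2$ consecutive integers contain a $t$ with $F_w(t)\ge-\kappa$.*

*Proof.* The interval contains $\{t_0+l:|l|<n_0\}$ for some $t_0$. Average $F_w(t_0+l)$ with the Fejér weights $(n_0-|l|)/n_0^2$. The result is the sum defining $\kappa$, with its $j$-th term multiplied by $\operatorname{Re}(w_je^{\mathrm it_0\beta_j})\ge-1$. ∎

**Lemma A.2.** *Fix $(c,\mathtt C,r)$. Suppose that all training distractors with this query, token and row offset have score at most $\sigma$. In a context of any length, such a distractor either has score at most $\sigma$, or has column offset $t\ne0$ and score at most $\sigma+\kappa+m-H(t)$.*

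*Proof.* Let $c\in\{0,1\}$. In training, either bit occurs at every $t\in[L-2]$ in the first row, and at every $2-L\le t\le-1$ in the second. Each prompt token occurs in its own row at $L-1$ consecutive offsets.

Let $c=\star$. Both bits and $\mathtt B_1$ occur in the first row at every $t\in[L-1]$. The second row contains no bits, and the offsets of the other prompt tokens do not depend on $s$.

The only distractor with $t=0$ is the query position, which occurs in training. So an unseen offset is nonzero, and its triple $(c,\mathtt C,r)$ was seen at $L-2$ consecutive offsets. Lemma A.1 then gives $G_{c\mathtt C}(r)\le\sigma+\kappa$. Now apply (1). ∎

Reserve the last $R=\lceil m/100\rceil$ row blocks, and let $I$ index the other row blocks. For $j\in I$, put $\omega_j=-1$ if $\cos\beta_j<0$, and $\omega_j=\mathrm i\operatorname{sgn}(\sin\beta_j)$ otherwise. Call $\beta$ *regular* if no $\beta_j$ is a rational multiple of $\pi$ and

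$$X^*,\kappa\le\frac m{400},\qquad\sum_{j\in I}\operatorname{Re}(\omega_je^{-\mathrm i\beta_j})\ge0.62m,\qquad\sum_{j\in I}\operatorname{Re}\omega_j\le-0.49m.$$

Lemma A.1 gives $X^*\ge-\kappa$. Regularity therefore implies $0\le D\le m/200$ and $|\gamma-m|\le m/400$.

**Lemma A.3.** *If $\rho\ge2000$, then with probability at least $1-1/d-3/d^2$, the frequencies are regular and $D\le7m/\rho$.*

*Proof.* For uniform $\phi$, we have $\mathbb Ee^{x\cos\phi}\le e^{x^2/4}$, so $\Pr(X_t\ge z)\le e^{-z^2/m}$ for $t\ne0$ and $z\ge0$. Hence $X^*\le\sqrt{m\log(dL)}\le2m/\rho$, except with probability $1/d$.

The summands of $\kappa$ lie in $[0,1]$ and have mean $1/n_0\le3/L$. Hoeffding's inequality gives $\kappa\le3m/L+\sqrt{m\log d}\le5m/\rho$, except with probability $d^{-2}$.

The summands of the two row sums lie in intervals of length one and have means $2/\pi$ and $-1/2$. We have $|I|\ge0.989m$ and $m\ge10^6\log d$. Each row condition thus fails with probability at most $e^{-2(0.004)^2m}\le d^{-2}$. ∎

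**Convention.** In Appendices B, C and D.1, statements about minimizers are for fixed regular $\beta$. There $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$. They may depend on $\beta,\mathcal D,a$, and are uniform over minimizers.

## Appendix B. Global Minimizers Attend to the Target

### B.1 A Family of Comparison Models

A *design* $\mathbf z$ consists of the column coordinates of $q_0,q_1,q_\star,k_0,k_1$, all in $\Diamond$, together with three real numbers $\Delta_c$. It is *admissible* if $F_{cy}(0)\ge0.98m$ and $|\Delta_c|\le m/100$ for all $c,y$. Its *energy* is

$$\mathcal E(\mathbf z)=\sum_{s,i}p_{s,i}\sum_{l:\,s_l\ne s_i}\exp\Big(\mu\big[F_{cs_l}(l-i)-F_{cs_i}(0)-(-1)^{s_i}\Delta_c\big]\Big),$$

where $c$ is the query of $(s,i)$. Each exponential is the attention on a wrong source bit divided by the attention on the target. Let $\mathbf z^*$ be the design of $\theta^*$.

**Lemma B.1.** *If $\mathbf z$ is admissible and $\mathcal E(\mathbf z)=O(e^{-\mu\gamma})$, then*

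$$\bar\xi(\theta^*)\le2\mathcal E(\mathbf z)+O(e^{-1.08m\mu}).$$

*Here $\mathbf z$ may depend on $M$ and $\theta^*$. In particular, $\bar\xi(\theta^*)=O(e^{-\mu\gamma})$.*

*Proof.* We extend $\mathbf z$ to a feasible $\theta$. Give prompt tokens zero keys and values, and set $\nu_y=(-1)^y$. On the row blocks, set

$$(\bar q_{c,j},k_{y,j})=\begin{cases}(\omega_j,\,1),&j\in I,\\ \big(\Delta_ce^{\mathrm i\beta_j}/(2R),\,(-1)^y\big),&j\text{ reserved}.\end{cases}$$

These numbers lie in $\Diamond$, since $|\Delta_c|/(2R)\le1/2$. The reserved blocks add $(-1)^y\Delta_c/2$ to $G_{cy}(-1)$, so $\theta$ has design $\mathbf z$. They change no score by more than $0.005m$.

Targets have score at least $(0.98+0.62-0.005)m$. Bits in the second row have score at most $(1-0.49+0.005)m$, and prompt tokens have score zero. Every auxiliary position therefore trails the target by at least $1.08m$. By (2),

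$$\bar\xi(\theta)\le2\mathcal E(\mathbf z)+O(e^{-1.08m\mu})=O(e^{-\mu\gamma}).$$

For $x\ge0$, we have $g'(0)\le g'(x)\le e^xg'(0)$, and hence

$$g'(0)\,x\le g(x)-g(0)\le g'(0)(e^x-1).$$

So $\mathcal L(\theta^*)\le\mathcal L(\theta)$ implies $\bar\xi(\theta^*)\le\bar\xi(\theta)+O(Me^{-2\mu\gamma})$. This proves the first claim.

For the second, take all column coordinates equal to $1$ and all $\Delta_c=0$. Then $F_{cy}(t)=X_{|t|}$, and the energy is $O(e^{-\mu\gamma})$. ∎

### B.2 Small Loss Forces a Positional Rule

**Lemma B.2.** *For all large $M$, every minimizer has the following properties.*

1. *Every training distractor with query $c$ has score at most $T_c-\gamma+O(1/\mu)$.*
2. *For both bits $y$, we have $T_{cy}\ge T_c-D-O(1/\mu)$ and $\nu_y=(-1)^y+O(e^{-\mu\gamma})$. In training contexts, the target has attention $1-O(e^{-0.99m\mu})$.*
3. *The design $\mathbf z^*$ is admissible, and $\mathcal E(\mathbf z^*)=O(e^{-\mu\gamma})$.*

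*Proof.* Let $\varepsilon$ be a sufficiently large constant multiple of $e^{-\mu\gamma}$. By Lemma B.1, $\xi(s,i)\le\varepsilon$ in all training contexts.

(1) Fix a training context, and let $W$ be the sum of $e^{\mu S}$ over its distractors. By (2), each distractor has attention at most $\varepsilon$ in this context or its twin. Thus $e^{\mu S}\le\varepsilon(W+e^{\mu T_c})$. Summing over distractors gives $W=O(e^{\mu(T_c-\gamma)})$.

(2) Choose $y$ with $T_{cy}=T_c$. In a training context with query $c$ and label $y$, the target has attention at least $1/2$. Hence $1-(-1)^y\nu_y\le2\varepsilon$.

By Lemma A.1, some $t\in[L-2]$ has $F_{cy}(t)\ge-\kappa$. A source bit $y$ at this offset has score at least $T_c-m-\kappa$. Place it in a training context with query $c$ and label $1-y$. Its factor in (2) is at least $1$, so its attention is at most $\varepsilon$. Consequently,

$$W+e^{\mu T_{c,1-y}}\ge\varepsilon^{-1}e^{\mu(T_c-m-\kappa)}=\Omega\big(e^{\mu(T_c-D)}\big).$$

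Since $\gamma-D>0.99m$, the term $W$ is negligible. This proves the bound on $T_{c,1-y}$. With part 1, it gives the bound on the target attention. The bound on $\nu_{1-y}$ then follows from (2).

(3) By part 2, wrong source bits have attention $O(\varepsilon)$ and the target has attention at least $1/2$. This bounds the energy. Equivalently,

$$F_{cy}(0)+(-1)^y\Delta_c-F_{c,1-y}(t)\ge\gamma-O(1/\mu)\tag{3}$$

whenever a training context with query $c$ and label $y$ has a wrong source bit at offset $t$. This includes all $t\in[L-2]$. Lemma A.1 gives $F_{cy}(0)+(-1)^y\Delta_c\ge m-D-o(1)$ for both $y$. Since $F_{cy}(0)\le m$, we obtain $|\Delta_c|\le D+o(1)$ and $F_{cy}(0)\ge m-2D-o(1)$. ∎

We can now apply Lemma B.1 to the minimizer's own design.

**Lemma B.3.** *For all large $M$, every minimizer has the following properties.*

1. *For every $\mathbf z$ as in Lemma B.1, $\mathcal E(\mathbf z^*)\le\mathcal E(\mathbf z)+O(e^{-1.08m\mu})$.*
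2. *In contexts of any length, every auxiliary position trails the target in score by at least $0.07m$.*

*Proof.* Let $\bar\xi_{\rm aux}\ge0$ be the contribution of auxiliary positions to $\bar\xi(\theta^*)$. By Lemma B.2, wrong source bits contribute $2\mathcal E(\mathbf z^*)(1-O(e^{-0.99m\mu}))$. Hence

$$\bar\xi(\theta^*)\ge2\mathcal E(\mathbf z^*)+\bar\xi_{\rm aux}-O(e^{-1.9m\mu}).$$

Lemma B.1 gives part 1. Taking $\mathbf z=\mathbf z^*$ also gives $\bar\xi_{\rm aux}=O(e^{-1.08m\mu})$.

Each auxiliary training position thus has attention $O(e^{-1.08m\mu})$ in its context or in the twin. Its score is therefore at most $T_c-1.08m+o(1)$. By Lemmas A.2 and B.2, auxiliary scores at all lengths are at most $T_{cy}-0.08m+\kappa+D+o(1)$, for both $y$. Finally, $\kappa+D<0.01m$. ∎

### B.3 Proof of Theorem 3.1

Let $n=\lfloor(\rho/250)^{m/2}\rfloor$. Contexts with $|s|\le n$ have offsets $|t|\le n+a\le dn$. By Lemma E.1, $H(t)>14m/\rho$ for all these nonzero offsets, except with probability

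$$dn\,(210/\rho)^{m/2}\le d\cdot0.84^{m/2}\le d^{-2}.$$

Together with Lemma A.3, this shows that with probability at least $1-2/d$, the frequencies are regular and $H(t)>2D$ at all these offsets.

Consider a context with $|s|\le n$, query $c$ and label $y$. By Lemmas A.2 and B.2, each distractor has score at most $T_{cy}-0.99m$, or has $t\ne0$ and score at most

$$T_c-\gamma+\kappa+m-H(t)+o(1)\le T_{cy}+2D-H(t)+o(1).$$

There are finitely many such contexts, so the target attention tends to $1$ uniformly as $M\to\infty$. Since $\nu_y\to(-1)^y$, all predictions are correct for large $M$. ∎

## Appendix C. Two-Sided Competition Aligns the Phases

### C.1 The Column Scores of Later Tokens

The next lemma uses the strongest competitor together with its mirror image.

**Lemma C.1.** *Suppose that $2\le t^*\le L-2$. For $c,y\in\{0,1\}$ and $j\le m$, every minimizer satisfies*

$$w_{cy,j}=1+O(1/\mu),\qquad\Delta_c=O(1/\mu),\qquad k_{0,j}-k_{1,j}=O(1/\mu).$$

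*Proof.* A wrong bit can occur at offset $t^*$, with $i=2$ and $|s|=t^*+2$. It can also occur at offset $-t^*$, with $i=t^*+1$. Neither placement constrains $s_{i-1}$. So (3) holds for both signs and all $c,y\in\{0,1\}$.

Average (3) over the signs and sum over $y$. The sine terms and $\Delta_c$ cancel, leaving

$$\sum_y\sum_{j\le m}\operatorname{Re}(w_{cy,j})(1-\cos t^*\beta_j)\ge2\gamma-O(1/\mu).$$

Now $\gamma=\sum_{j\le m}(1-\cos t^*\beta_j)$, and each summand is positive by regularity. Hence $1-\operatorname{Re}w_{cy,j}=O(1/\mu)$. On $\Diamond$ we have $|\operatorname{Im}w|\le1-\operatorname{Re}w$, which proves the first claim.

Substituting it into (3) at $t^*$ gives $\pm\Delta_c\ge-O(1/\mu)$. Finally, $\bar q_{0,j}(k_{0,j}-k_{1,j})=O(1/\mu)$ and $|q_{0,j}|\ge|w_{00,j}|\to1$. ∎

### C.2 Proof of Theorem 3.2

**Lower Bound.** By Lemmas A.3 and E.2, with the stated probability $\beta$ is regular and $2\le t^*\le L-2$. Lemma C.1 gives $F_{cy}(t)=X_t+O(1/\mu)$ for $c\in\{0,1\}$, uniformly over all integers $t$.

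Let $n=\lfloor M^m/\log^2M\rfloor$. In a context with $i\ge2$ and $|s|\le n$, Lemmas B.3 and C.1 bound the ratio of total distractor attention to target attention by

$$O\Big(\sum_{t=1}^ne^{-\mu(m-X_t)}\Big)+(n+a+b)e^{-0.07m\mu}.$$

The second term tends to zero. For $2^l\le M<2^{l+1}$, the sum is at most

$$Y_l=\sum_{1\le t\le2^{(l+1)m}/(l\log2)^2}\exp\big(-2\cdot4^l(m-X_t)\big).$$

Since $1-\cos\phi\ge2\phi^2/\pi^2$ on $[-\pi,\pi]$, we have $\mathbb Ee^{-2\cdot4^l(1-\cos\phi)}\le2^{-l}$. Thus $\mathbb EY_l\le2^m/(l\log2)^2$, which is summable. It follows that $Y_l\to0$ almost surely. The target attention therefore tends to $1$, and $N'(\theta^*)\ge n$ for large $M$.

**Upper Bound.** We may assume $\nu_0\ge0\ge\nu_1$. For minimizers this follows from Lemma B.2. For models with zero prompt values, it is necessary for predicting the second bits of $00$ and $11$.

Let $P=\lceil16M\sqrt m\rceil=\lceil8M\sqrt d\rceil$. By Dirichlet's simultaneous approximation theorem, some $1\le t'\le P^m$ has $t'\beta_j$ within $2\pi/P$ of $2\pi\mathbb Z$ for every $j\le m$. For $t=2t'$,

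$$\mu(m-X_t)\le16\pi^2M^2m/P^2\le\log2.$$

The arithmetic–geometric mean inequality gives, for every $w\in\Diamond^m$,

$$e^{\mu F_w(t)}+e^{\mu F_w(-t)}\ge2e^{\mu F_w(0)-\mu(m-X_t)}\ge e^{\mu F_w(0)}.\tag{4}$$

Let $i=t+1$. Take strings $s,s'$ of length $2t+1$ that agree except at positions $1,i,2t+1$. At those positions, let $s$ read $1,0,1$ and let $s'$ read $0,1,0$. Since $t\ge2$, the two contexts have the same query $c$.

Let $\Psi$ be the sum of $\nu_{\mathtt C}e^{\mu S}$ over all positions. Correctness requires $\Psi(s)>0>\Psi(s')$. The changed bit in the second row contributes a nonpositive amount to $\Psi(s)-\Psi(s')$. The source bits contribute

$$\sum_y|\nu_y|\,e^{\mu G_{cy}(-1)}\Big(e^{\mu F_{cy}(0)}-e^{\mu F_{cy}(t)}-e^{\mu F_{cy}(-t)}\Big),$$

which is nonpositive by (4). So one prediction is wrong, and $N'\le2t\le4P^m$. ∎

## Appendix D. One-Sided Competition Misaligns the First Query

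### D.1 The First Query Solves a Linear Program

For $w\in\Diamond^m$, write $w_j=u_j+\mathrm iv_j$ and define

$$\Gamma_t(w)=F_w(0)-F_w(t)=\sum_{j\le m}\big[u_j(1-\cos t\beta_j)+v_j\sin t\beta_j\big].$$

Consider the linear program

$$\gamma_+=\max_{w\in\Diamond^m}\ \min_{t\in[L-1]}\Gamma_t(w),\tag{5}$$

and let $\mathcal W$ be its compact set of solutions. We measure misalignment by

$$\delta(w)=\sum_j(1-u_j)=m-F_w(0),\qquad J(w)=\#\{j:w_j=\pm\mathrm i\}.$$

The all-ones vector has value $\gamma$. For $w\in\mathcal W$, Lemma A.1 gives $\gamma_+\le F_w(0)+\kappa$. Hence

$$\gamma\le\gamma_+\le m+\kappa,\qquad\delta(w)\le D\quad(w\in\mathcal W).\tag{6}$$

**Lemma D.1.** *Suppose that $2\le t^*\le L-2$, and fix an integer $n\ge1$.*

1. *If $\Gamma_t(w)>0$ for all $w\in\mathcal W$ and $t\in[n]$, then $N(\theta^*)\ge n$ for all large $M$.*
2. *If each $w\in\mathcal W$ has some $t\in[n]$ with $\Gamma_t(w)<0$, then for all large $M$, every minimizer errs on the first bit of $01^n$.*

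*Proof.* Fix $w\in\mathcal W$. Obtain $\mathbf z$ from $\mathbf z^*$ by setting $q_{\star,j}=q_{0,j}\bar w_j$ and $\Delta_\star=0$. By Lemma C.1, the new design has $w_{\star y}=w+O(1/\mu)$. It is admissible by (6) and Lemma B.2.

The terms of $\mathcal E(\mathbf z)$ with $i=1$ sum to $O(e^{-\mu\gamma_+})$. The terms with $i\ge2$ are exactly those of $\mathcal E(\mathbf z^*)$, so they cancel in Lemma B.3(1). As $\gamma_+<1.08m$, the terms of $\mathcal E(\mathbf z^*)$ with $i=1$ also sum to $O(e^{-\mu\gamma_+})$.

For the minimizer, Lemma C.1 gives $w_{\star0}-w_{\star1}=O(1/\mu)$. Using both labels, we get

$$\min_{t\in[L-1]}\Gamma_t(w_{\star0})-|\Delta_\star|\ge\gamma_+-O(1/\mu).$$

Thus $\Delta_\star\to0$ and, by compactness, the distance from $w_{\star0}$ to $\mathcal W$ tends to zero. So for some $w'\in\mathcal W$ depending on $\theta^*$, the target of the first query leads each source bit at offset $t$ by $\Gamma_t(w')+o(1)$.

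The function $\min_{t\in[n]}\Gamma_t$ is continuous on $\mathcal W$, so in both cases it is bounded away from zero. Auxiliary positions have vanishing attention by Lemma B.3. In case 1, the first query therefore concentrates on the target. Later tokens are also correct: by Lemma C.1, their target leads the source bit at offset $t\ne0$ by $m-X_t+o(1)$, and $m-X_t>0$.

In case 2, some bit $1$ outscores the target by a fixed amount. Attention concentrates on the bits $1$, and $\nu_1\to-1$ gives the wrong prediction. ∎

### D.2 Counting the Turned Blocks

From here on, asymptotic notation refers to $d,L\to\infty$ with $\log^3L=o(d)$. "With high probability" means with probability $1-o(1)$, and $O_{\mathbb P},o_{\mathbb P}$ denote bounds in probability. Put $h=\sqrt{m/\log L}$. Then

$$\log L=o(h),\qquad h\ge m^{1/3}\ \text{eventually},\qquad m/\ell=\max\{m/L,\,h/2\}.$$

For a probability vector $\lambda$ on $[L-1]$, write $\hat\lambda(\phi)=\sum_t\lambda_te^{\mathrm it\phi}$. If $\hat\lambda(\beta_j)=x_j+\mathrm iy_j$, then

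$$\sum_t\lambda_t\Gamma_t(w)=\sum_j\big[u_j(1-x_j)+v_jy_j\big].\tag{7}$$

**Lemma D.2.** *Fix $\epsilon\in(0,1)$. With high probability, every $w\in\mathcal W$ satisfies*

$$\delta(w)\le m\ell^{-1+\epsilon},\qquad J(w)\ge m\ell^{-1-\epsilon}.$$

*Proof.* By passing to subsequences, it suffices to treat two cases.

**Case 1: $L\le\ell^{1+\epsilon/2}$.** With high probability $X^*\le\sqrt{2m\log L}$, and $\mathbb E\kappa\le3m/L$. So (6) gives $\delta(w)\le D=O_{\mathbb P}((m/\ell)\log L)$. This suffices because $\log L=O(\log\ell)$.

If $0<\beta_j<\pi/(2L)$, then $\sin t\beta_j>1-\cos t\beta_j>0$ for every $t\in[L-1]$. The choice $w_j=\mathrm i$ then uniquely maximizes the $j$-th term of every constraint in (5). Hence every solution makes this choice. The number of such $j$ is binomial with mean $m/(4L)$, which diverges since $L\le(d\log L)^{3/4}=o(d)$. With high probability, $J(w)\ge m/(8L)\ge m\ell^{-1-\epsilon}$.

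**Case 2: $L>\ell^{1+\epsilon/2}$.** Now $L>\ell=\sqrt{d\log L}$ and $m/\ell=h/2$. Work on the event of Lemma E.4, with $\tau=10^{-3}$. It suffices to prove

$$\delta(w)\le3\tau h\log m,\qquad J(w)\ge\frac h{20\log m}.\tag{8}$$

*Step 1: the total misalignment is small.* Take $\lambda$ from Lemma E.4(3). Since $|v_j|\le1-u_j$, equation (7) gives

$$m-X^*\le\gamma_+\le m-\sum_t\lambda_tX_t-\sum_j(1-u_j)\big(1-\sqrt2\,|\hat\lambda(\beta_j)|\big).$$

A term of the last sum is at least $(1-u_j)/2$ when $|\hat\lambda(\beta_j)|\le1/3$. It is always at least $(1-u_j)/2-2$. Thus $\delta(w)/2\le(1.1+0.2)\tau h\log m$, which proves the first half of (8).

*Step 2: few constraints are active.* For every $t$, we have $|\Gamma_t(w)-(m-X_t)|\le3\delta(w)$. If $\Gamma_t(w)=\gamma_+\le\Gamma_{t^*}(w)$, it follows that

$$X_t\ge X^*-6\delta(w)\ge X^*-18\tau h\log m.$$

By Lemma E.4(2), at most $m^{0.1}$ constraints are active at $w$.

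*Step 3: almost every block is at a vertex.* By the minimax theorem, (5) has an optimal dual probability vector $\lambda^*$. Its support $U$ consists of constraints active at $w$, and $w$ maximizes (7) for $\lambda^*$. Write $\hat\lambda^*(\beta_j)=x_j+\mathrm iy_j$. Then $w_j=1$ if $1-x_j>|y_j|$, and $w_j=\pm\mathrm i$ if $1-x_j<|y_j|$.

Almost surely, fewer than $|U|$ indices have $1-x_j=|y_j|$. Otherwise, choose $|U|$ of them. For suitable signs $\sigma_j$, the vector $\lambda^*$ would lie in the kernel of the square matrix

$$\big(1-\cos t\beta_j-\sigma_j\sin t\beta_j\big)_{j,\ t\in U}.$$

The functions $1-\cos t\phi-\sin t\phi$, for $t\in U$, are linearly independent. The determinant is therefore a nonzero real-analytic function of the variables $\sigma_j\beta_j$, and it vanishes with probability zero. There are finitely many choices of $U$, indices and signs, so almost surely none of these determinants vanishes. We conclude that

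$$J(w)\ge\sum_j|v_j|-m^{0.1}.$$

Also $\gamma_+\le\Gamma_{t^*}(w)\le\gamma+\sum_j|v_j|$. Hence

$$J(w)\ge\gamma_+-\gamma-m^{0.1}.\tag{9}$$

*Step 4: turning blocks improves the margin.* By Hoeffding's inequality and a union bound, with high probability every $t\in[L-1]$ has at least $m/20$ indices $j\le m$ with $t\beta_j\in[\pi/6,\pi/3]$ modulo $2\pi$. Choose $n'=\lfloor h/(4\log m)\rfloor$ such indices for $t^*$. Change these coordinates of the all-ones vector to $\mathrm i$.

Each change adds $\sin t\beta_j+\cos t\beta_j-1$ to $\Gamma_t$. This is at least $1/3$ for $t=t^*$, and at least $-3$ for any $t$. By Lemma E.4(1), the constraints with $t\ne t^*$ started at $\gamma+4n'$ or more. Therefore $\gamma_+\ge\gamma+n'/3$. Since $h\ge m^{1/3}$, inequality (9) gives the second half of (8). ∎

### D.3 Proof of Theorem 3.3

The hypotheses imply $\rho\to\infty$. By Lemmas A.3 and E.2, with high probability $\beta$ is regular and $2\le t^*\le L-2$. Apply Lemma D.2 with $\epsilon/2$.

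For the lower bound, let $n=\lceil\ell^{(1-\epsilon)m/2}\rceil$. By Lemma E.1, $H(t)>m\ell^{-1+\epsilon/2}$ for all $t\in[n]$, except with probability at most $2(15\ell^{-\epsilon/2})^{m/2}=o(1)$. For these $t$ and all $w\in\mathcal W$, inequality (1) gives

$$\Gamma_t(w)\ge H(t)-\delta(w)>0.$$

Lemma D.1(1) yields $N(\theta^*)\ge n$.

For the upper bound, apply Lemma E.3 with $\eta=\ell^{-1-\epsilon/2}\ge m^{-2}$, and let $n=\lfloor(17/\sqrt\eta)^m\rfloor$. Write a solution $w\in\mathcal W$ as $w_j=|w_j|e^{-\mathrm i\psi_j}$. The lemma holds for all $\psi$ simultaneously, so some $t\in[n]$ satisfies

$$F_w(t)=\sum_j|w_j|\cos(t\beta_j-\psi_j)>\sum_j|w_j|-\eta m\ge F_w(0)+J(w)-\eta m\ge F_w(0).$$

By Lemma D.1(2), every minimizer errs on the first bit of $01^n$ for large $M$. Finally, $n\le(289\,\ell^{1+\epsilon/2})^{m/2}\le\ell^{(1+\epsilon)m/2}$ once $\ell$ is large, and $m/2=d/8$. ∎

## Appendix E. Technical Lemmas

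This appendix concerns only the column frequencies $\beta_1,\dots,\beta_m$. We use two published Gaussian approximations. In both, $Y_1,\dots,Y_m$ are independent centered vectors in $\mathbb R^k$, and $Z$ is a centered Gaussian vector with the covariance of $\sum_jY_j$.

- **Berry–Esseen bound** (Raič, 2019, Theorem 1.1). If this covariance is the identity, then every measurable convex set $A$ satisfies
$$\Big|\Pr\Big(\sum_jY_j\in A\Big)-\Pr(Z\in A)\Big|\le(42k^{1/4}+16)\sum_j\mathbb E\|Y_j\|_2^3.$$
- **Coupling inequality** (Zaitsev, 1987, in the form of Berthet and Mason, 2006, inequality (1.1)). There are absolute constants $C_1,C_2>0$ with the following property. If $\|Y_j\|_2\le B$ for all $j$, then for each $z>0$ there is a coupling with
$$\Pr\Big(\Big\|\sum_jY_j-Z\Big\|_2>z\Big)\le C_1k^2\exp\big(-C_2z/(k^2B)\big).$$

For distinct positive integers $t_1,\dots,t_k$, the vector $(\cos t_1\beta_j,\dots,\cos t_k\beta_j)$ is centered, has norm at most $\sqrt k$, and has covariance one half of the identity.

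**Lemma E.1.** *For every integer $t\ne0$ and every $\eta>0$, we have $\Pr(H(t)\le\eta m)\le(15\eta)^{m/2}$.*

*Proof.* The summands of $H(t)$ are independent copies of $1-\cos\phi$, with $\phi$ uniform on $[-\pi/4,\pi/4]$. On this interval, $1-\cos\phi\ge0.47\phi^2$. A Gaussian integral gives $\mathbb Ee^{-x(1-\cos\phi)}\le\sqrt{2.71/x}$ for $x>0$. The probability is thus at most $e^{x\eta m}(2.71/x)^{m/2}$. Take $x=1/(2\eta)$. ∎

**Lemma E.2.** *If $\rho\ge2000$, then $\Pr(t^*\in\{1,L-1\})\le C(L^{-1}+d^{-1/6})$ for an absolute constant $C$.*

*Proof.* Fix $t_0\in\{1,L-1\}$. Choose $k=\min\{L-1,\lfloor m^{1/6}\rfloor\}$ offsets in $[L-1]$, including $t_0$. The condition that $X_{t_0}$ is largest among these defines a convex cone of Gaussian measure $1/k$. By the Berry–Esseen bound, its probability is at most $1/k+O(k^{7/4}m^{-1/2})$. The error is $O(m^{-5/24})$. ∎

**Lemma E.3.** *Let $m\to\infty$ and $m^{-2}\le\eta\le1$. With high probability, for every $\psi\in\mathbb R^m$ there is an integer $1\le t\le(17/\sqrt\eta)^m$ with*

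$$\sum_j\big(1-\cos(t\beta_j-\psi_j)\big)<\eta m.$$

*Proof.* Let $k=\lceil\pi/\sqrt\eta\rceil$ and $n=(4k)^m\le(17/\sqrt\eta)^m$. The classical Fejér–Korovkin kernel

$$\chi(\phi)=\frac2k\Big|\sum_{l=1}^{k-1}\sin(\pi l/k)\,e^{\mathrm il\phi}\Big|^2$$

is nonnegative, has degree $k-2$ and has mean $1$. The mean of $\chi(\phi)\cos\phi$ is $\cos(\pi/k)\ge1-\eta/2$. Define

$$f_\psi(\phi)=\Big(\eta m-\sum_j\big(1-\cos(\phi_j-\psi_j)\big)\Big)\prod_j\chi(\phi_j-\psi_j).$$

This trigonometric polynomial has mean at least $\eta m/2$ and degree less than $k$ in each variable. Its Fourier coefficients have modulus at most $2m$. Hence, for all $\psi$,

$$\sum_{t=1}^nf_\psi(t\beta)\ge\frac{n\eta m}2-2mY,\qquad Y=\sum_{\substack{\mathbf n\in\mathbb Z^m\\0<\|\mathbf n\|_\infty<k}}\Big|\sum_{t=1}^ne^{\mathrm it\,\mathbf n\cdot\beta}\Big|.$$

Each $\mathbf n\cdot\beta$ is uniform modulo $2\pi$. Each term of $Y$ therefore has mean at most $\pi^{-1}\int_0^\pi\min\{n,\pi/x\}\,dx=1+\log n$. By Markov's inequality,

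$$\Pr(Y\ge n\eta/4)\le4\cdot2^{-m}(1+\log n)/\eta=o(1).$$

Outside this event, every $\psi$ has some $t\in[n]$ with $f_\psi(t\beta)>0$. The first factor of $f_\psi$ is then positive. ∎

The last lemma describes the largest of the sums $X_t$.

**Lemma E.4.** *Let $d,L\to\infty$ with $\log^3L=o(d)$ and $L\ge\sqrt{d\log L}$. Put $h=\sqrt{m/\log L}$ and $\tau=10^{-3}$. With high probability, the following hold.*

1. *Every $t\in[L-1]\setminus\{t^*\}$ has $X_t\le X^*-h/\log m$.*
2. *At most $m^{0.1}$ offsets $t\in[L-1]$ have $X_t\ge X^*-18\tau h\log m$.*
3. *Some probability vector $\lambda$ on $[L-1]$ has $\sum_t\lambda_tX_t\ge X^*-1.1\tau h\log m$, and has $|\hat\lambda(\beta_j)|\le1/3$ for all but at most $0.1\tau h\log m$ indices $j\le m$.*

*Proof.* Let $n=L-1$ and $Z\sim\mathcal N(0,m/2)$. Choose $z_0$ with $n\Pr(Z>z_0)=1$, so that $z_0\sim\sqrt{m\log L}$. Define

$$U(x)=\{t\in[n]:X_t>z_0-xh\},\qquad\Lambda(x)=n\Pr(Z>z_0-xh).$$

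The hazard rate of a standard Gaussian at $z$ is asymptotic to $z$. Consequently,

$$\Lambda(0)=1,\qquad(\log\Lambda)'(x)=2-\frac{2x}{\log L}+o(1)\in[1,3]\quad\text{for }|x|\le\tfrac1{10}\log L.\tag{10}$$

Fix $k$. By the coupling inequality, any $k$ distinct sums $X_t$ can be coupled with independent copies of $Z$ to within $O_k(\log L)=o(h)$, except with probability $L^{-k-1}$. Together with (10), this gives

$$\Pr\big(t_1,\dots,t_k\in U(x)\big)=(1+o(1))\big(\Lambda(x)/n\big)^k.\tag{11}$$

For each fixed $A>0$, the estimate is uniform over distinct offsets and $-A\le x\le\frac1{20}\log L$.

The cases $k=1,2$ give $\mathbb E|U(x)|\sim\Lambda(x)$ and $\operatorname{Var}|U(x)|\le(1+o(1))\Lambda(x)+o(\Lambda(x)^2)$. So each of the events $U(-A)\ne\emptyset$ and $U(A)=\emptyset$ has probability at most $e^{-A}+o(1)$. Thus

$$X^*=z_0+O_{\mathbb P}(h).\tag{12}$$

*Part 1.* Fix $A\ge1$ and $\eta\in(0,1/2)$. Count the pairs $t\ne t'$ with $t\in U(A)$ and $|X_t-X_{t'}|\le\eta h$. When the coupling succeeds, the corresponding independent Gaussians satisfy $Z>z_0-(A+1)h$ and $|Z-Z'|\le2\eta h$. Above $z_0-(A+2)h$, their density is at most $\Lambda'(A+2)/(nh)$. By (10), the expected number of pairs is at most

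$$4\eta\,\Lambda(A+1)\Lambda'(A+2)+o(1)\le12\eta e^{6A+9}+o(1).$$

The two largest sums are therefore within $\eta h$ of each other with probability at most $e^{-A}+12\eta e^{6A+9}+o(1)$. Since $1/\log m<\eta$ eventually, letting $\eta\to0$ and then $A\to\infty$ proves part 1.

*Part 2.* By (12), with high probability the offsets in question lie in $U(19\tau\log m)$. Since $L\ge\sqrt m$, this level is in the range of (11). By (10), the set has expected size at most $(1+o(1))m^{57\tau}$. Apply Markov's inequality.

*Part 3.* Put $U=U(\tau\log m)$ and $\Lambda=\Lambda(\tau\log m)\ge m^\tau$. By Chebyshev's inequality, $|U|\ge\Lambda/2$ with high probability. Let $\lambda_U$ be uniform on $U$, and let $r=1/\tau=1000$.

The mean over the circle of $|\sum_{t\in U}e^{\mathrm it\phi}|^{2r}$ counts the solutions in $U$ of

$$t_1+\dots+t_r=t_{r+1}+\dots+t_{2r}.$$

Group the tuples by their pattern of equal entries. A pattern with $k$ distinct entries gives a linear equation in $k$ unknowns. If all its coefficients vanish, then $k\le r$, and (11) bounds its expected contribution by $O(\Lambda^r)$. Otherwise it has at most $n^{k-1}$ solutions in $[n]^k$, and its expected contribution is $O(\Lambda^{2r}/L)$.

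Since $\Lambda^r\ge m$, the mean of $|\hat\lambda_U|^{2r}$ is $O_{\mathbb P}(1/m+1/L)$. The set $\{|\hat\lambda_U|>1/6\}$ therefore has normalized measure $O_{\mathbb P}(1/m+1/L)$.

This set depends on $\beta$. To count the frequencies in it, we sparsify $\lambda_U$ by Maurey's empirical method (Pisier, 1981). Draw $k'=\lceil300\log m\rceil$ independent samples from $\lambda_U$, and let $\lambda$ be their empirical distribution. For each $\phi$, Hoeffding's inequality gives

$$\Pr\big(|\hat\lambda(\phi)-\hat\lambda_U(\phi)|>1/6\big)\le4e^{-k'/144}\le1/m.$$

By Fubini's theorem, some outcome of the sampling makes $B_\lambda=\{|\hat\lambda|>1/3\}$ have normalized measure $|B_\lambda|=O_{\mathbb P}(1/m+1/L)$.

Now consider any deterministic $k'$-tuple of offsets, with empirical distribution $\lambda$. The number $Y_\lambda$ of indices with $\beta_j\in B_\lambda$ is binomial, so $\mathbb Ee^{Y_\lambda}\le e^{2m|B_\lambda|}$. There are at most $L^{k'}$ tuples. With probability at least $1-1/L$, all of them satisfy

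$$Y_\lambda\le2m|B_\lambda|+(k'+1)\log L.$$

For the tuple chosen above, this bound is $O_{\mathbb P}(1+m/L)+O(\log m\log L)$. It is $o_{\mathbb P}(h\log m)$, because $m/L\le h$ and $\log L=o(h)$. Finally, $\lambda$ is supported on $U$, so (12) gives the required lower bound on $\sum_t\lambda_tX_t$. ∎
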